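# PENALIZED MINIMUM AVERAGE VARIANCE ESTIMATION WITH ELEMENT SELECTION IN EVERY BASIS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The penalized minimum average variance estimator of Wang, Xu and Zhu (2013) removes irrelevant predictors consistently. It is shown to detect a zero coefficient of a relevant predictor only with positive probability, and only in the basis chosen by the initial estimator. We move the bridge penalty from the rows of the basis matrix to its $d\times d$ minors. The setting is a $d$-index model with independent observations, a fixed number of bounded predictors, a root-$n$ initial estimator, and link smoothness above $\max(1,d/2)$. Under regularity and tuning conditions, every global minimizer selects predictors consistently and is asymptotically normal. With homoscedastic errors, its covariance is at most the oracle covariance for the zero pattern of any single basis, and can be smaller. Penalizing the number of nonzero minors recovers the zeros of all bases at once, with probability tending to one and with no condition that identifies a rotation. With Gaussian errors, such recovery is compatible with regularity of the estimator if and only if a certain tangent cone is linear. This always holds for $d\le2$, and it holds for almost all coefficients with a given zero pattern. For each $d\ge3$, we construct a subspace on $d+21$ predictors at which it fails.

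*Key words and phrases:* Bridge penalty, central mean subspace, element selection, minimum average variance estimation, oracle property, Plücker coordinates.

## 1. Introduction

Suppose that the mean of a response $Y$ depends on a $p$-vector $X$ only through $d$ indices $B_0^TX$. The column space $\mathcal S_0$ of $B_0$ is the central mean subspace. Minimum average variance estimation (MAVE, Xia et al. (2002)) estimates it without the linearity condition of inverse regression. Two kinds of zeros help to interpret the fit. A zero row of $B_0$ marks an irrelevant predictor. A zero element in a nonzero row marks a relevant predictor that is absent from one index. Zeros of the second kind are harder to study, because they depend on the basis while the data determine only the subspace.

Row selection is well developed. Chen, Zou and Cook (2010) obtained the oracle property for inverse regression methods. Wang, Xu and Zhu (2015) proved selection consistency and root-$n$ consistency for a shrinkage MAVE, which can also exploit a known grouping of the predictors. Lin et al. (2023) treated ultrahigh-dimensional predictors when the link has a prescribed structure. Li (2007) and Wang and Yin (2008) proposed methods that shrink individual elements. In principal component and factor analysis, sparse bases have been studied by Vu and Lei (2013) and Rohe and Zeng (2023), and Cui et al. (2026) obtained oracle inference for a sparse rotated representation. These works concern a single sparse basis. We know of no result on consistent element selection for a general multiple-index link with an unknown rotation.

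Our starting point is Theorem 1 of Wang, Xu and Zhu (2013), who penalize the rows of the basis by a group bridge. For $d\le3$, and given a root-$n$ estimator of $B_0D_0$ for some rotation $D_0$, they show that a local minimizer is root-$n$ consistent and removes the zero rows. Their limit law can also put mass on zero elements. That mass is only shown to be positive, and it requires a tuning under which the nonzero coefficients are asymptotically biased. It also refers to $B_0D_0$, whose nonzero rows contain no zeros for almost every $D_0$. Their oracle property is for $d=1$.

In this paper we penalize the $d\times d$ minors of the basis and use a profiled form of the MAVE loss. We keep $p$ fixed and assume a root-$n$ initial estimator, as they do. We allow any $d$ for which the link has smoothness above $\max(1,d/2)$. Under the conditions in the Appendix and suitable tuning, we prove the following.

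1. With a bridge penalty, every global minimizer is root-$n$ consistent, selects rows consistently, and is asymptotically normal. For homoscedastic errors, its covariance is at most the oracle covariance for the zero pattern of any one basis.
2. With a counting penalty, the zeros of every basis are recovered with probability tending to one, whatever $\mathcal S_0$ is. The bridge penalty does the same at *smooth* subspaces. These include all subspaces with $d\le2$ and almost all subspaces with a given zero pattern.
3. For Gaussian errors, we determine exactly when some estimator both recovers all zeros and is regular. The counting estimator does so whenever any estimator does. When $d\ge3$ and $p\ge d+21$, there are subspaces at which none does.

Several tools are borrowed. The argument that a bridge penalty produces exact zeros follows Knight and Fu (2000) and Huang et al. (2009). Limits given by projection on a tangent cone go back to Chernoff (1954); see also Geyer (1994) and Drton (2009). Classifying subspaces by their vanishing minors is the matroid stratification of Gelfand et al. (1987). That its strata can be singular is due to Mnëv (1988), and Corey and Luber (2023) study small cases. Our counterexample uses the von Staudt constructions that underlie Mnëv's theorem.

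Section 2 defines the estimators, and Section 3 states their properties. Section 4 gives examples, and Section 5 discusses limitations. Conditions and proofs are in the Appendix.

## 2. Methodology

### 2.1. A profiled MAVE loss

Let $(y_i,x_i)$, $i=1,\ldots,n$, be a random sample from
$$Y=g(B_0^TX)+\epsilon,\qquad E(\epsilon\mid X)=0,\tag{2.1}$$
where $g$ is unknown and $B_0\in\mathbb R^{p\times d}$ has known rank $d<p$. Write $B_F$ for the rows of a matrix $B$ indexed by $F$.

Order the predictors so that the first $d$ are continuous and the first $d$ rows of $B_0$ are linearly independent; see Remark 1. Subspaces near $\mathcal S_0$ are then the column spaces $\mathcal S(\theta)$ of
$$B(\theta)=(I_d,\Theta^T)^T,\qquad \theta=\mathrm{vec}(\Theta^T)\in\mathbb R^{(p-d)d}.$$
Absorbing a change of basis into $g$, we take $B_0=B(\theta_0)$. Let $U=B_0^TX$, and let $V$ consist of the last $p-d$ predictors. Their sample values are $u_i$ and $v_i$.

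Let $\tilde\theta$ be an initial estimator, rounded to a lattice of mesh $n^{-1/2}$, and put $\tilde u_i=B(\tilde\theta)^Tx_i$. Partition $\mathbb R^d$ into coarse cubes of side $\ell$, and each of these into fine cubes of side $h$. For a coarse cube $Q$ with center $c_Q$ that contains $n_Q$ of the $\tilde u_i$, set
$$S_Q=\sum_{\tilde u_i\in Q}\phi_i\phi_i^T,\qquad \phi_i=\{1,(\tilde u_i-c_Q)^T/\ell\}^T.$$
We retain $Q$ if
$$\lambda_{\min}(S_Q)\ge(n_Q+n\ell^d)/\log n.\tag{2.2}$$
For a retained cube, let $\tilde b_Q$ be the slope of the linear least squares fit of $y_i$ on $\tilde u_i$ within $Q$. For other cubes, let $\tilde b_Q=0$. Write $\tilde b_i=\tilde b_Q$ when $\tilde u_i\in Q$. The loss is
$$L_n(\theta)=\min_a\sum_{i=1}^n\{y_i-a(\tilde u_i)-(v_i\otimes\tilde b_i)^T(\theta-\tilde\theta)\}^2.$$
Here $a$ ranges over functions that are polynomials of degree less than $s$ on each fine cube, and $s$ is the smoothness of $g$.

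As in Wang, Xu and Zhu (2013), neighborhoods and slopes are held at their initial values. The local level, however, is refitted for each $\theta$. This removes the initial estimator from the limit law.

Let $\Pi$ be the least squares projection of $\mathbb R^n$ on the piecewise polynomials evaluated at the $\tilde u_i$. Let $\tilde v_i$ be the residuals of the $v_i$ under $\Pi$, and put $w_i=\tilde v_i\otimes\tilde b_i$. The slopes are constant on fine cubes, so
$$L_n(\theta)=L_n(\check\theta)+n(\theta-\check\theta)^T\hat W(\theta-\check\theta),\qquad \hat W=\frac1n\sum_{i=1}^nw_iw_i^T,\tag{2.3}$$
where $\check\theta$ minimizes $L_n$.

### 2.2. Penalizing the minors

For each set $J$ of $d$ rows, define
$$m_J(\theta)=\frac{\det B(\theta)_J}{[\det\{B(\theta)^TB(\theta)\}]^{1/2}}.$$
Up to a common sign, these Plücker coordinates are the minors of any orthonormal basis of $\mathcal S(\theta)$.

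A change of basis can always create $d-1$ prescribed zeros in a column, so such zeros carry no information. In contrast, $\mathcal S(\theta)$ contains a nonzero vector vanishing on the $d$ positions in $J$ if and only if $m_J(\theta)=0$. This suggests the criterion
$$\Psi_n(\theta)=L_n(\theta)+\lambda_n\,\mathrm{pen}(\theta),\qquad \mathrm{pen}(\theta)=\sum_{|J|=d}|m_J(\theta)|^\gamma,\tag{2.4}$$
with $0\le\gamma<1$. For $\gamma=0$, the penalty is the number of nonzero minors.

The penalty depends only on the subspace. When $d=1$ and $\gamma>0$, it is the penalty of Wang, Xu and Zhu (2013) on the unit sphere. If $\hat W$ is positive definite, $\Psi_n$ is coercive and lower semicontinuous. We let $\hat\theta$ be any measurable choice of global minimizer.

Put $\mathcal N(\theta)=\{J:m_J(\theta)=0\}$ and $\mathcal N_0=\mathcal N(\theta_0)$. The $m_J$ with $J\in\mathcal N_0$ are the *null minors*. We call an estimator *exact* if
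$$P\{\mathcal N(\hat\theta)=\mathcal N_0\}\to1.$$
Corollary 1 translates this property into statements about zero elements.

### 2.3. Computation

Criterion (2.4) is not convex. The following approximation takes polynomial time for fixed $d$, once $\tilde\theta$ is given.

**S1.** Compute $\check\theta$ and $\hat{\mathcal N}=\{J:|m_J(\check\theta)|\le n^{-1/4}\}$.

**S2.** Let $m=(m_J)_{J\in\hat{\mathcal N}}$, with Jacobian $\dot m$. Let $\hat P$ project on the left singular vectors of $\dot m(\check\theta)$ whose singular values exceed $n^{-1/4}$.

**S3.** Let $\theta^\dagger$ minimize $L_n$ subject to $\hat P\{m(\check\theta)+\dot m(\check\theta)(\theta-\check\theta)\}=0$.

The truncation in S2 is needed because gradients that are dependent at $\theta_0$ can be independent at $\check\theta$. Proposition 2 describes $\theta^\dagger$.

## 3. Asymptotic Theory

### 3.1. Basic theoretical properties

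Let $A_1$ index the $q$ nonzero rows of $B_0$, and $A_2$ the others. Define
$$\xi=\{V-E(V\mid U)\}\otimes\nabla g(U),\quad W=E(\xi\xi^T),\quad \Omega=E(\epsilon^2\xi\xi^T),\quad G_n=\frac1{\sqrt n}\sum_{i=1}^n\xi_i\epsilon_i.$$
Then $G_n\to_LG\sim N(0,\Omega)$. For a linear space $\mathcal L$ with basis matrix $A$, put
$$\Gamma_{\mathcal L}=A(A^TWA)^{-1}A^T,$$
with $\Gamma_{\{0\}}=0$. We use the following condition, which is implied by condition (A) of Wang, Xu and Zhu (2013).

**(A)** $\tilde\theta-\theta_0=O_P(n^{-1/2})$.

By Lemma 1 in the Appendix, an oracle that minimizes $L_n$ over $\theta_0+\mathcal L$ has error $n^{-1/2}\{\Gamma_{\mathcal L}G_n+o_P(1)\}$.

The zeros of $\mathcal S_0$ define an algebraic set and its linearization,
$$\mathcal M=\{\theta:m_J(\theta)=0,\ J\in\mathcal N_0\},\qquad \mathcal T=\{\tau:\nabla m_J(\theta_0)^T\tau=0,\ J\in\mathcal N_0\}.$$
The tangent cone $\mathcal K$ consists of all limits of $c_k(\theta_k-\theta_0)$ with $\theta_k\in\mathcal M$ and $c_k\to\infty$. Taylor expansion gives $\mathcal K\subset\mathcal T$.

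We call $\mathcal S_0$ *smooth* if, near $\theta_0$, the set $\mathcal M$ is the zero set of some family of null minors whose gradients at $\theta_0$ are linearly independent. In that case $\mathcal K=\mathcal T$. Otherwise $\mathcal S_0$ is *singular*.

**Theorem 1.** *Assume (A) and conditions (C1)–(C5) of the Appendix. Let $\gamma\in(0,1)$, and let $\hat\theta$ be a global minimizer of (2.4).*

(i) *If $\lambda_nn^{-1/2}=O(1)$, then $\hat\theta-\theta_0=O_P(n^{-1/2})$.*

(ii) *If also $\lambda_nn^{-\gamma/2}\to\infty$, then with probability tending to one the zero rows of $B(\hat\theta)$ are those in $A_2$. If moreover $\mathcal S_0$ is smooth, then $\hat\theta$ is exact.*

(iii) *Suppose that $\lambda_nn^{-1/2}\to0$ and $\lambda_nn^{-\gamma/2}\to\infty$. If $\mathcal S_0$ is singular, suppose also that $\lambda_nn^{-\gamma}\to0$. Then*
$$\sqrt n(\hat\theta-\theta_0)=\Gamma_{\mathcal T}G_n+o_P(1)\to_LN(0,\Gamma_{\mathcal T}\Omega\Gamma_{\mathcal T}).\tag{3.1}$$

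(iv) *Under the tuning in (iii), if $\mathcal S_0$ is singular, then $P\{\mathcal N(\hat\theta)=\mathcal N_0\}\to0$.*

The choice $\gamma=1/2$, $\lambda_n=n^{3/8}$ satisfies all the tuning conditions. With it, the estimator is asymptotically normal at every subspace, and exact recovery obeys a zero–one law. The counting penalty is exact at every subspace.

**Theorem 2.** *Assume (A) and (C1)–(C5). Let $\gamma=0$, $\lambda_n\to\infty$ and $\lambda_n/n\to0$. Then $\hat\theta$ is exact, and*
$$\sqrt n(\hat\theta-\theta_0)\to_L\operatorname*{argmin}_{\tau\in\mathcal K}\,(\tau^TW\tau-2\tau^TG),$$
*where the minimizer is almost surely unique. If $\mathcal K$ is a linear space, then $\sqrt n(\hat\theta-\theta_0)=\Gamma_{\mathcal K}G_n+o_P(1)$.*

In what follows, bases need not be orthogonal. A *sparsest* basis is one with the fewest nonzero elements.

**Corollary 1.** *Let $\hat\theta$ be exact and root-$n$ consistent.*

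(i) *For every basis $B$ of $\mathcal S_0$ there is a basis $\hat B=B+O_P(n^{-1/2})$ of $\mathcal S(\hat\theta)$ that, with probability tending to one, has exactly the same zero elements as $B$.*

(ii) *Among bases of $\mathcal S(\hat\theta)$ with unit columns and smallest singular value at least $n^{-1/4}$, let $\hat B$ have the fewest nonzero elements. With probability tending to one, $\hat B$ has the same zeros as a sparsest basis $B_n$ of $\mathcal S_0$, and $\hat B-B_n=O_P(n^{-1/2})$.*

Part (ii) does not assume that the sparsest basis is unique.

**Remark 1.** The first $d$ predictors can be chosen by maximizing the absolute minor of the initial basis over sets of $d$ continuous predictors. Suppose that the continuous predictors have a joint density given the others, and that their rows in $B_0$ have rank $d$. The chosen set is then admissible with probability tending to one. There are finitely many admissible sets, so the selection results and the expansions hold for all of them simultaneously.

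### 3.2. Comparison with oracle estimators

For a basis $B$ of $\mathcal S_0$, let $\mathcal E(B)$ be the linear space of matrices that vanish wherever $B$ does. Let $\pi$ map a matrix near $B$ to the coordinate $\theta$ of its column space. Let $\mathcal T(B)$ be the image of $\mathcal E(B)$ under the derivative of $\pi$ at $B$. This is the linearized model of an oracle that knows the zero pattern of $B$. An oracle that knows only the relevant predictors has the model $\mathcal R$, which consists of the directions that keep the rows in $A_2$ at zero.

**Proposition 1.** *For every $\mathcal S_0$, $\mathcal T=\bigcap_B\mathcal T(B)$, the intersection being over all bases of $\mathcal S_0$. If $E(\epsilon^2\mid X)=\sigma^2$, the covariance in (3.1) is $\sigma^2\Gamma_{\mathcal T}$, and for every basis $B$,*
$$\sigma^2\Gamma_{\mathcal T}\preceq\sigma^2\Gamma_{\mathcal T(B)}\preceq\sigma^2\Gamma_{\mathcal R}.$$
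*Each equality holds only if the two spaces concerned coincide.*

Thus the estimator uses the zeros of all bases together. Example 2 shows that this can improve on every single-basis oracle.

**Proposition 2.** *Under (A) and (C1)–(C5), $P(\hat{\mathcal N}=\mathcal N_0)\to1$, and $\theta^\dagger$ satisfies (3.1).*

### 3.3. When exactness and regularity are compatible

For row selection, an oracle estimator has the right zeros, and its limit law is stable under local changes that preserve those zeros. We now ask whether the same is possible for elements.

Let $\epsilon\sim N(0,\sigma^2)$ be independent of $X$. Let $P_\theta$ be the law obtained by replacing $\theta_0$ with $\theta$ in (2.1), keeping $g$ and the law of $X$ fixed. Call an estimator *regular* if $\sqrt n(\hat\theta-\theta_n)$ has the same limit law under $P_{\theta_n}$ for all sequences $\theta_n\in\mathcal M$ such that $\sqrt n(\theta_n-\theta_0)$ converges.

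**Theorem 3.** *Assume (A), (C1)–(C5) and Gaussian errors as above. An estimator that is both exact and regular exists if and only if $\mathcal K$ is a linear space. In that case the estimator of Theorem 2 is one, with limit $N(0,\sigma^2\Gamma_{\mathcal K})$. The estimator of Theorem 1(iii) is regular whether or not $\mathcal K$ is linear.*

**Theorem 4.**

(i) *If $d\le2$ or $q-d\le2$, then $\mathcal S_0$ is smooth.*

(ii) *Suppose that $\mathcal S_0$ has a basis $B$ whose vanishing $d\times d$ minors vanish on all of $\mathcal E(B)$. Then $\mathcal S_0$ is smooth and $\mathcal T=\mathcal T(B)$. For any zero pattern that allows rank $d$, this holds for Lebesgue almost all values of the nonzero elements.*

(iii) *For every $d\ge3$ and $p\ge d+21$, there is a subspace for which $\mathcal K$ is not linear.*

Under the conditions of Theorem 3, exactness and regularity can therefore be achieved together at every subspace, for every $p$, if and only if $d\le2$.

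## 4. Examples

### 4.1. Gains in efficiency

Take homoscedastic errors. An estimator with expansion $\Gamma_{\mathcal L}G_n$ satisfies
$$n(\hat\theta-\theta_0)^TW(\hat\theta-\theta_0)/\sigma^2\to_L\chi^2_{\dim\mathcal L},$$
so dimensions measure asymptotic error.

**Example 1.** Suppose that some basis $B$ has columns with disjoint supports. On $\mathcal E(B)$, each minor is either zero or a signed product of free elements, so Theorem 4(ii) applies. Only rescalings of columns preserve both the pattern and the span. Hence $\dim\mathcal T=q-d$, while $\dim\mathcal R=d(q-d)$. The mean of the limiting error is smaller by the factor $d$ than for the row oracle, and the groups need not be known.

**Example 2.** Let $d=2$, and let the nonzero rows form $c\geq 2$ classes of $r$ proportional rows each. Then $\dim\mathcal R=2(q-2)$. By the proof of Theorem 4(i), each class imposes $r-1$ further independent constraints on $\mathcal T$. A column can vanish on at most one class, so a single basis supplies at most $2(r-1)$ of these constraints.

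For instance, consider
$$E(Y\mid X)=g(\beta_1^TX_{(1)}+\beta_3^TX_{(3)},\ \beta_2^TX_{(2)}+\beta_3^TX_{(3)}),$$
with three blocks of five relevant predictors. The row oracle has 26 degrees of freedom. Every single-basis oracle has at least 18. The estimators of Theorems 1(iii) and 2 have 14.

### 4.2. A singular subspace

**Example 3.** Let $d=3$. Represent a point $(x,y)$ of the plane by the row $(x,y,1)$, a slope $t$ by $(1,t,0)$, and the slope $\infty$ by $(0,1,0)$. The minor of two distinct points and a slope vanishes exactly when the line through the points has that slope.

For $\{a,b\}\cap\{c,e\}=\emptyset$, let $\mathcal Q(a,b,c,e)$ be the quadrangle
$$P_1=(0,0),\quad P_2=(0,1),\quad P_3=\frac{(1,a)}{a-c},\quad P_4=\frac{(1,e)}{e-b}.$$
The lines $P_1P_2$, $P_1P_3$, $P_2P_3$, $P_1P_4$, $P_2P_4$ have slopes $\infty,a,c,e,b$. These slopes determine the quadrangle up to translation and dilation. No three vertices are collinear, and
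$$P_3P_4\text{ is vertical}\iff a+b=c+e,\qquad P_3P_4\text{ is horizontal}\iff ab=ce.\tag{4.1}$$

Take the eight distinct slopes $\infty,0,1,t_1,\ldots,t_5$, where $(t_1,\ldots,t_5)=(-1,2,-2,4,-4)$. They satisfy
$$1+1=t_3+t_4,\qquad t_1+t_1=t_2+t_5,\qquad t_4+t_5=0+0,\qquad 1\cdot t_3=t_1t_2.\tag{4.2}$$
Take also the four corresponding quadrangles
$$\mathcal Q(1,1,t_3,t_4),\quad\mathcal Q(t_1,t_1,t_2,t_5),\quad\mathcal Q(t_4,t_5,0,0),\quad\mathcal Q(1,t_3,t_1,t_2).$$
Translate them separately so that the sixteen vertices are distinct, and so that no line joining vertices of different quadrangles contains a third vertex or has one of the eight slopes. Each excluded coincidence is a nontrivial polynomial condition on the translations, so almost every choice works.

The eight slopes and sixteen points are the rows of a $24\times3$ matrix. We show in the Appendix that $\mathcal K$ is not linear at its column space.

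## 5. Concluding Remarks

Penalizing minors makes element selection a question about the subspace. For one or two indices, and for almost all coefficients with any given zero pattern, the bridge estimator is both exact and asymptotically normal. With three or more indices there are subspaces at which exactness and regularity can each be achieved, but not together.

Our results concern a fixed $p$. If a consistent row selector is available for growing $p$, and the model for the relevant predictors is fixed, the results apply after that selector has been run. Like other oracle properties, ours are not uniform over subspaces with very small nonzero minors; compare Leeb and Pötscher (2008). The approximation in Section 2.3 identifies the null minors and has the limit (3.1), but it does not set those minors exactly to zero. We have not studied global minimization of (2.4), or finite-sample performance.

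## Appendix

**Regularity Conditions.**

(C1) $X$ is bounded, and its first $d$ coordinates have a conditional Lebesgue density given $V$.

(C2) $0<E(\epsilon^2\mid X)\le C$ almost surely, for a constant $C$.

(C3) For some $s>\max(1,d/2)$, the function $g$ has $k=\lceil s\rceil-1$ derivatives on $\mathbb R^d$, and those of order $k$ are Hölder with exponent $s-k$ on bounded sets.

(C4) $W$ is positive definite.

(C5) $\ell\asymp n^{-1/(2d+3)}$, $h\asymp(\log n/n)^{1/d}$, and $\ell/h$ is an integer.

Condition (C1) asks for no smoothness of the design. Condition (C2) bounds the conditional variance, where Wang, Xu and Zhu (2013) assume high unconditional moments. Their four derivatives give (C3) for $d\le7$. If $X$ has a density, then $\mathrm{var}(V\mid U)$ is almost surely positive definite, and (C4) is equivalent to positive definiteness of $E\{\nabla g(U)\nabla g(U)^T\}$. Conditions (C2) and (C4) make $\Omega$ positive definite.

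Below, $c$ and $C$ denote positive constants, $\|\tau\|_A^2=\tau^TA\tau$, and
$$Z_n=\sqrt n(\check\theta-\theta_0),\qquad\hat\tau=\sqrt n(\hat\theta-\theta_0).$$

The first lemma is of a known type; see Ma and Zhu (2014) and Luo, Li and Yin (2014) for root-$n$ theory with general $d$. Our proof uses undersmoothed projection as in Donald and Newey (1994), together with Le Cam's discretization.

**Lemma 1.** *Under (A) and (C1)–(C5), $\hat W\to_PW$ and $Z_n=W^{-1}G_n+o_P(1)$.*

**Proof.** A ball of radius $Cn^{-1/2}$ contains a bounded number of lattice points. It therefore suffices to treat a nonrandom sequence $\tilde\theta=\theta_0+O(n^{-1/2})$.

Given $V$, the vector $\tilde U=B(\tilde\theta)^TX$ is a translate of $U$, which has a density. Continuity of translation in $L_1$ and dominated convergence give
$$\text{the law of }(\tilde U,V)\text{ tends to that of }(U,V)\text{ in total variation}.\tag{A.1}$$
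We consider only cubes that meet a fixed bounded set containing the ranges of $U$ and $\tilde U$.

*Step I: the slopes.* Put $p_Q=P(U\in Q)$ and $S_0=\mathrm{diag}(1,I_d/12)$. The cubewise averages of the density of $U$ converge to it in $L_1$. With (A.1), this gives $\sum_Q\|ES_Q/n-p_QS_0\|\to0$. A variance bound and the Cauchy–Schwarz inequality give $\sum_QE\|S_Q-ES_Q\|/n=O\{(n\ell^d)^{-1/2}\}$. Hence
$$\sum_Q\|S_Q/n-p_QS_0\|=o_P(1).\tag{A.2}$$

Suppose that $\|S_Q/n-p_QS_0\|\le p_Q/24$ and $p_Q\ge\ell^d/\sqrt{\log n}$. Then $\lambda_{\min}(S_Q)\ge np_Q/24$ and $n_Q\le2np_Q$, so (2.2) holds for large $n$. By (A.2), the remaining cubes have total mass $\sum p_Q=o_P(1)$. Since $n_Q$ is an entry of $S_Q$, they contain $o_P(n)$ observations.

Define $\bar b_Q$ and $\bar b_i$ as $\tilde b_Q$ and $\tilde b_i$, with $g(u_i)$ in place of $y_i$. Let $\kappa=\min(s-1,1)$. For $\tilde u_i\in Q$,
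$$g(u_i)=g(c_Q)+\nabla g(c_Q)^T(\tilde u_i-c_Q)+O(\ell^{1+\kappa}+n^{-1/2}).$$
Remainders bounded by $r$ change the coefficient of $\phi_i$ by at most $r\{n_Q/\lambda_{\min}(S_Q)\}^{1/2}$. Thus, uniformly over retained cubes,
$$\|\bar b_Q-\nabla g(c_Q)\|\le C\sqrt{\log n}\,(\ell^\kappa+n^{-1/2}/\ell)\to0.\tag{A.3}$$
Given the predictors, $\|\tilde b_Q-\bar b_Q\|^2$ has mean at most $C\log n/(n\ell^{d+2})$, by (C2) and (2.2). Therefore
$$\sum_Q\|\tilde b_Q-\bar b_Q\|^2=O_P\{\log n/(n\ell^{2d+2})\}=o_P(1).\tag{A.4}$$

*Step II: the residuals.* Let $\mu(U)=E(V\mid U)$ and $\mu_n(\tilde U)=E(V\mid\tilde U)$, with versions bounded by the bound on $V$. Given $\delta>0$, choose a uniformly continuous $\mu^\circ$ with the same bound and with $E\|\mu(U)-\mu^\circ(U)\|\le\delta$. Put $D_n=\mu_n-\mu^\circ$. By (A.1),
$$\begin{aligned}E\|D_n(\tilde U)\|^2&=E[\{V-\mu^\circ(\tilde U)\}^TD_n(\tilde U)]\\&=E[\{\mu(U)-\mu^\circ(U)\}^TD_n(U)]+o(1)\le C\delta+o(1).\end{aligned}$$
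As $\delta$ is arbitrary and $\mu^\circ$ is uniformly continuous, two facts follow. First, $E\|\mu_n(\tilde U)-\mu(U)\|^2\to0$. Second, the residuals of the $\mu_n(\tilde u_i)$ under $\Pi$ have sum of squares $o_P(n)$.

Given the $\tilde u_i$, the vectors $v_i-\mu_n(\tilde u_i)$ are independent, centered and bounded. Their projection under $\Pi$ has expected sum of squares at most $C\,\mathrm{rank}(\Pi)=O(h^{-d})=o(n)$. Combining these facts,
$$\frac1n\sum_i\|\tilde v_i-\{v_i-\mu(u_i)\}\|^2=o_P(1).\tag{A.5}$$

*Step III: the score.* Put $\bar w_i=\tilde v_i\otimes\bar b_i$, a function of the predictors alone. Step I and (A.5) give $\sum_i\|\bar w_i-\xi_i\|^2=o_P(n)$. Since $\sum_i\|\tilde v_i\|^2\le Cn$, (A.4) gives the same bound for $w_i$. Hence $\hat W\to_PW$.

Conditioning on the predictors shows that $\sum_i(\bar w_i-\xi_i)\epsilon_i=o_P(\sqrt n)$. Moreover,
$$\Big\|\sum_i(w_i-\bar w_i)\epsilon_i\Big\|^2\le\sum_Q\Big\|\sum_{\tilde u_i\in Q}\tilde v_i\epsilon_i\Big\|^2\ \sum_Q\|\tilde b_Q-\bar b_Q\|^2=O_P(n)\,o_P(1).$$
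So $n^{-1/2}\sum_iw_i\epsilon_i=G_n+o_P(1)$.

The normal equations read
$$n\hat W(\check\theta-\theta_0)=\sum_iw_i\epsilon_i+\sum_iw_ig(\tilde u_i)+\sum_iw_i\{g(u_i)-g(\tilde u_i)-\tilde b_i^T(u_i-\tilde u_i)\}.$$
The $w_i$ are orthogonal to the piecewise Taylor polynomial of $g$. The second sum is therefore $O_P(nh^s)$, which is $o_P(\sqrt n)$ because $2s>d$. In the third sum, $w_i=0$ outside retained cubes. On retained cubes the braces are uniformly $o_P(n^{-1/2})$, by (A.3) and (A.4). The lemma follows. ∎

**Lemma 2.** *For $\theta\in\mathcal M$ close enough to $\theta_0$, $\mathrm{rank}\,B(\theta)_F=\mathrm{rank}\,B(\theta_0)_F$ for every $F$. For each unit vector $b$ in one of $\mathcal S_0$ and $\mathcal S(\theta)$, the other contains a vector $b'$ that vanishes wherever $b$ does, with $\|b'-b\|\le C\|\theta-\theta_0\|$.*

**Proof.** For such $\theta$, continuity gives $\mathcal N(\theta)=\mathcal N_0$. A set of rows is independent exactly when it lies in some $J$ with a nonzero minor. Hence the ranks agree.

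Let $F'$ be a maximal independent subset of $F$. The kernel of $B(\theta)_F$ is that of $B(\theta)_{F'}$, which has full row rank. The orthogonal projection $P_F(\theta)$ on this kernel is thus Lipschitz in $\theta\in\mathcal M$ near $\theta_0$. If $b=B(\theta_0)a$ has zero set $F$, then $\|a\|\le1$, and we take $b'=B(\theta)P_F(\theta)a$. The other direction is symmetric. ∎

In the remaining proofs, fix null minors whose gradients form a basis of $\mathcal T^\perp$, and let $\mathcal M'\supset\mathcal M$ be their zero set. By the implicit function theorem, $\mathcal M'$ is locally an analytic graph
$$\{\theta_0+t+\psi(t):t\in\mathcal T\},\qquad\psi(t)\in\mathcal T^\perp,\quad\psi(t)=O(\|t\|^2).\tag{A.6}$$
If $\mathcal M=\mathcal M'$ near $\theta_0$, then $\mathcal S_0$ is smooth.

**Proof of Theorem 1.** We establish the rate, the zeros, the limit law and the singular case in turn.

*Step I.* The terms of the penalty with $J\notin\mathcal N_0$ are Lipschitz near $\theta_0$. The other terms vanish at $\theta_0$, and all terms are nonnegative. Hence $\mathrm{pen}(\theta)\ge\mathrm{pen}(\theta_0)-C\|\theta-\theta_0\|$ for every $\theta$. From $\Psi_n(\hat\theta)\le\Psi_n(\theta_0)$ and (2.3),
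$$\hat\tau^T\hat W\hat\tau-2\hat\tau^T\hat WZ_n\le C\lambda_nn^{-1/2}\|\hat\tau\|.$$
Lemma 1 now gives $\hat\tau=O_P(1)$.

*Step II.* Let $\bar\theta$ be a random point with $\delta=\|\hat\theta-\bar\theta\|\le\|\hat\theta-\theta_0\|$. Suppose that, with probability tending to one,
$$\mathrm{pen}(\hat\theta)-\mathrm{pen}(\bar\theta)\ge c\delta^\gamma-C\delta.\tag{A.7}$$
By (2.3) and Step I, $|L_n(\bar\theta)-L_n(\hat\theta)|\le O_P(\sqrt n)\delta$. Minimality of $\hat\theta$ then gives $c\lambda_n\delta^\gamma\le O_P(\sqrt n)\delta$. On the event $\delta>0$, this implies
$$\lambda_n\le O_P(\sqrt n)\delta^{1-\gamma}=O_P(n^{\gamma/2}).$$
Hence $P(\delta>0)\to0$. We apply this twice.

First, obtain $\bar\theta$ by setting the rows in $A_2$ to zero. Write $\mathrm{pen}=\rho R$, where
$$\rho(\theta)=[\det\{B(\theta)^TB(\theta)\}]^{-\gamma/2},\qquad R(\theta)=\sum_J|\det B(\theta)_J|^\gamma.$$
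Determinants with $J\subset A_1$ are unchanged, and the others become zero. Each element of a deleted row is, up to sign, one of the latter. So $R(\hat\theta)-R(\bar\theta)\ge\delta^\gamma$. Near $\theta_0$, $\rho$ is positive and Lipschitz, and $R$ is bounded. Thus (A.7) holds, and the rows in $A_2$ vanish with probability tending to one. The rows in $A_1$ stay nonzero by consistency.

Second, let $\mathcal S_0$ be smooth. The minors that define $\mathcal M$ can be completed to a local coordinate system. Therefore, near $\theta_0$,
$$\mathrm{dist}(\theta,\mathcal M)\le C\sum_{J\in\mathcal N_0}|m_J(\theta)|.\tag{A.8}$$
It follows that (A.7) holds when $\bar\theta$ is a nearest point of $\mathcal M$ to $\hat\theta$. So $P(\hat\theta\in\mathcal M)\to1$, and consistency gives exactness.

*Step III.* Let $\tau^*$ minimize $\|\tau-Z_n\|_{\hat W}$ over $\mathcal T$. By Lemma 1, $\tau^*=\Gamma_{\mathcal T}G_n+o_P(1)$.

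At $\theta^*=\theta_0+n^{-1/2}\tau^*$, the null minors are $O_P(n^{-1})$. In the singular case their contribution to $\Psi_n$ is $O_P(\lambda_nn^{-\gamma})=o_P(1)$. In the smooth case, (A.8) lets us move $\theta^*$ by $O_P(n^{-1})$ into $\mathcal M$. This removes their contribution and changes $L_n$ by $o_P(1)$. In both cases, the contributions of the other minors at $\hat\theta$ and $\theta^*$ differ by $O_P(\lambda_nn^{-1/2})=o_P(1)$. Hence $\Psi_n(\hat\theta)\le\Psi_n(\theta^*)$ yields
$$\|\hat\tau-Z_n\|_{\hat W}^2+\lambda_n\sum_{J\in\mathcal N_0}|m_J(\hat\theta)|^\gamma\le\|\tau^*-Z_n\|_{\hat W}^2+o_P(1).\tag{A.9}$$

The right side is $O_P(1)$. So $m_J(\hat\theta)=O_P(\lambda_n^{-1/\gamma})=o_P(n^{-1/2})$ for $J\in\mathcal N_0$, and Taylor expansion gives $\nabla m_J(\theta_0)^T\hat\tau=o_P(1)$. Thus $\hat\tau=\tau'+o_P(1)$ for some $\tau'\in\mathcal T$. By orthogonality,
$$\|\tau'-Z_n\|_{\hat W}^2=\|\tau^*-Z_n\|_{\hat W}^2+\|\tau'-\tau^*\|_{\hat W}^2.$$
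With (A.9), this gives $\tau'-\tau^*=o_P(1)$ and proves (3.1).

*Step IV.* Let $\mathcal S_0$ be singular. Then $\mathcal M$ and $\mathcal M'$ differ in every neighborhood of $\theta_0$. So $\mathcal T\ne\{0\}$, and for some $J\in\mathcal N_0$ the analytic function
$$f(t)=m_J\{\theta_0+t+\psi(t)\},\qquad t\in\mathcal T,$$
is not identically zero near $0$. Let $f_k$ be its first nonzero homogeneous term, of degree $k$.

Let $\hat t$ be the orthogonal projection of $\hat\theta-\theta_0$ on $\mathcal T$. By (3.1), $n^{k/2}f(\hat t)\to_Lf_k(\Gamma_{\mathcal T}G)$. The vector $\Gamma_{\mathcal T}G$ has a density on $\mathcal T$, so this limit has no atom at zero. Hence $P\{f(\hat t)=0\}\to0$. If $\hat\theta\in\mathcal M$ is near $\theta_0$, then $f(\hat t)=0$ by (A.6). Therefore $P(\hat\theta\in\mathcal M)\to0$. ∎

**Proof of Theorem 2.** Comparison with $\theta_0$ gives
$$\|\hat\tau-Z_n\|_{\hat W}^2+\lambda_n\{\mathrm{pen}(\hat\theta)-\mathrm{pen}(\theta_0)\}\le\|Z_n\|_{\hat W}^2=O_P(1).$$
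The penalty is bounded and $\lambda_n=o(n)$, so $\hat\theta$ is consistent. Thus $\mathcal N(\hat\theta)\subset\mathcal N_0$ with probability tending to one. Strict inclusion would make the left side at least $\lambda_n\to\infty$. Hence $\hat\theta$ is exact, and $\hat\tau=O_P(1)$.

Every point of $\mathcal M$ has penalty at most $\mathrm{pen}(\theta_0)$. So, with probability tending to one, $\hat\tau$ minimizes $\|\tau-Z_n\|_{\hat W}$ over $\mathcal K_n=\sqrt n(\mathcal M-\theta_0)$.

Semialgebraic sets are Chernoff regular (Drton (2009, Section 3)). That is, each $\tau\in\mathcal K$ equals $\lim_{t\downarrow0}\{\alpha(t)-\theta_0\}/t$ for some map $\alpha$ from an interval $[0,\varepsilon)$ into $\mathcal M$. Conversely, every limit point of a sequence $\tau_n\in\mathcal K_n$ lies in $\mathcal K$, by definition. Consequently, for distance in the norm $\|\cdot\|_W$,
$$\mathrm{dist}(z,\mathcal K_n)\to\mathrm{dist}(z,\mathcal K).\tag{A.10}$$
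The convergence is uniform on bounded sets, since distance functions are 1-Lipschitz.

By (A.10) and Lemma 1, any subsequential weak limit $(\tau,Z)$ of $(\hat\tau,Z_n)$ satisfies $\tau\in\mathcal K$ and $\|\tau-Z\|_W=\mathrm{dist}(Z,\mathcal K)$. Here $Z$ has the law of $W^{-1}G$, which has a density. A point of a closed set is its own unique nearest point. A point outside it has a unique nearest point wherever the distance function is differentiable, hence almost everywhere by Rademacher's theorem. This identifies the joint limit. If $\mathcal K$ is linear, then $\tau=\Gamma_{\mathcal K}WZ$, so $\hat\tau-\Gamma_{\mathcal K}WZ_n=o_P(1)$. ∎

**Proof of Corollary 1.** For (i), apply Lemma 2 to each column of $B$. Nonzero elements and linear independence survive a small perturbation.

For (ii), let $k_0$ be the number of nonzero elements in a sparsest basis of $\mathcal S_0$. Apply (i) to one such basis and normalize the columns. The result is feasible with probability tending to one, so $\hat B$ has at most $k_0$ nonzero elements.

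Now apply Lemma 2 to the columns of $\hat B$. This gives $B_n=\hat B+O_P(n^{-1/2})$, with columns in $\mathcal S_0$, vanishing wherever $\hat B$ does. The bound $n^{-1/4}$ on the smallest singular value makes $B_n$ a basis with probability tending to one. It then has at least $k_0$ nonzero elements. So both matrices have exactly $k_0$, in the same positions. ∎

**Proof of Proposition 1.** For a direction $\tau$, let $\Delta=B(\theta_0+\tau)-B_0$. For a basis $B=B_0D$, the derivative of $\pi$ at $B$ sends a matrix $E$ to $\tau$ exactly when $E=\Delta D+B_0D'$ for some $d\times d$ matrix $D'$.

Hence $\tau\in\mathcal T(B)$ if and only if, for each column $a$ of $D$, the vector $\Delta_Fa$ lies in the column space of $(B_0)_F$, where $F$ is the zero set of $B_0a$. Every $a\ne0$ is a column of some $D$. Therefore $\tau\in\bigcap_B\mathcal T(B)$ if and only if
$$\alpha^T\Delta a=0\quad\text{whenever }\alpha^TB_0=0\text{ and the supports of }\alpha\text{ and }B_0a\text{ are disjoint}.\tag{A.11}$$

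For $J\in\mathcal N_0$, Jacobi's formula shows that $\nabla m_J(\theta_0)^T\tau$ is a positive multiple of $\mathrm{tr}[\mathrm{adj}\{(B_0)_J\}\Delta_J]$. This is zero if $(B_0)_J$ has rank below $d-1$. If the rank is $d-1$, it is a nonzero multiple of $\alpha^T\Delta a$. Here $a$ spans the right kernel of $(B_0)_J$, and $\alpha$, padded with zeros, spans its left kernel. So (A.11) implies $\tau\in\mathcal T$.

Conversely, let $\tau\in\mathcal T$, and let $\alpha$ and $a$ be as in (A.11). Every linear relation among rows is a combination of minimal relations supported within it. We may thus assume that the support $H$ of $\alpha$ is a minimal dependent set. Choose $k\in H$, and extend $H\setminus\{k\}$ to a set $J'$ of $d$ independent rows. Let $a_j$, $j\in J'$, be the dual basis of $\mathbb R^d$.

Since $B_0a$ vanishes on $H$, the vector $a$ is a combination of the $a_j$ with $j\in J'\setminus H$. For such $j$, the rows in $J=(J'\setminus\{j\})\cup\{k\}$ have rank $d-1$, with left kernel spanned by $\alpha$ and right kernel spanned by $a_j$. Hence $\alpha^T\Delta a_j=0$, and (A.11) follows.

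Finally, $\mathcal T\subset\mathcal T(B)\subset\mathcal R$, and $W^{1/2}\Gamma_{\mathcal L}W^{1/2}$ is the orthogonal projection on $W^{1/2}\mathcal L$. With $\Omega=\sigma^2W$, this gives the remaining claims. ∎

**Proof of Proposition 2.** The first claim follows from $\check\theta-\theta_0=O_P(n^{-1/2})$. Work on the event $\hat{\mathcal N}=\mathcal N_0$. By Weyl's inequality, $\hat P\dot m(\check\theta)=\dot m(\theta_0)+O_P(n^{-1/2})$, and the two matrices have equal rank with probability tending to one. So the kernel $\hat{\mathcal T}$ of the former converges to $\mathcal T$, and its nonzero singular values stay away from zero.

Taylor expansion gives $m(\check\theta)+\dot m(\check\theta)(\theta_0-\check\theta)=O_P(n^{-1})$. The constraint set in S3 is therefore $\theta_0+O_P(n^{-1})+\hat{\mathcal T}$. Now (2.3) and Lemma 1 give (3.1). ∎

**Proof of Theorem 3.** Let $\theta_n\in\mathcal M$ and $\sqrt n(\theta_n-\theta_0)\to\tau$. Then $\tau\in\mathcal K$, and by Chernoff regularity every $\tau\in\mathcal K$ arises in this way. Uniformly in $i$,
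$$\delta_i=g\{B(\theta_n)^Tx_i\}-g(u_i)=n^{-1/2}[\{v_i\otimes\nabla g(u_i)\}^T\tau+o(1)].$$
The log likelihood ratio is $\sigma^{-2}\sum_i(\delta_i\epsilon_i-\delta_i^2/2)$. Under $P_{\theta_0}$ it is asymptotically normal jointly with $G_n$. Its limiting mean is minus half its variance, and its limiting covariance with $G_n$ is $E[\xi\{V\otimes\nabla g(U)\}^T]\tau=W\tau$.

By Le Cam's first and third lemmas (van der Vaart (1998, Chapter 6)), the two sequences of laws are mutually contiguous, and $G_n\to_LG+W\tau$ under $P_{\theta_n}$. Since $\Gamma_{\mathcal L}W\tau=\tau$ for $\tau\in\mathcal L$, an estimator with expansion $\Gamma_{\mathcal L}G_n+o_P(1)$ is regular whenever $\mathcal L\supset\mathcal K$. This proves sufficiency and the last assertion.

For necessity, let $\hat\theta$ be any exact and regular estimator. Let $Z$ have its limit law, with support $\mathcal Z$. Exactness and (A.10) give $\mathcal Z\subset\mathcal K$. We have $\hat\tau\to_LZ$ under $P_{\theta_0}$, and $\hat\tau\to_LZ+\tau$ under $P_{\theta_n}$.

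If a closed ball misses $\mathcal Z$, the probability that it contains $\hat\tau$ tends to zero under $P_{\theta_0}$. By contiguity the same holds under $P_{\theta_n}$, so the interior of the ball misses $\mathcal Z+\tau$. The argument is symmetric. Hence $\mathcal Z+\tau=\mathcal Z$ for all $\tau\in\mathcal K$.

The additive group generated by the cone $\mathcal K$ is its linear span. For any $z\in\mathcal Z\subset\mathcal K$, we obtain
$$\mathrm{span}(\mathcal K)=z+\mathrm{span}(\mathcal K)\subset\mathcal Z\subset\mathcal K.$$
So $\mathcal K$ is linear. ∎

**Proof of Theorem 4.** The normalization of $m_J$ affects neither zero sets nor independence of gradients of null minors, so we use the determinants themselves.

*Part (i).* The elements of the rows in $A_2$ are, up to sign, null minors with independent gradients. Setting them to zero annihilates every minor that meets $A_2$, and they occur in no other minor. We may therefore delete these rows. If $d=1$ or $q=d$, no null minor remains.

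For $d=2$, group the remaining rows into classes of proportional rows. Choose a representative of each class, using rows 1 and 2 for their own classes. For each other row, take its minor with its representative. This minor has a nonzero gradient with respect to that row, and the row appears in no other chosen minor. The gradients are thus independent. Near $\theta_0$ the representatives are nonzero, so these equations force all minors within a class to vanish. Hence $\mathcal S_0$ is smooth.

The minors of $B(\theta)$ are, up to sign, the square subdeterminants of $\Theta$, including the empty one. Transposing $\Theta$ exchanges $d$ and $q-d$. This settles the case $q-d\le2$.

*Part (ii).* By assumption, $\pi$ maps a neighborhood of $B$ in $\mathcal E(B)$ into $\mathcal M\subset\mathcal M'$. Hence $\mathcal T(B)\subset\mathcal T$, and Proposition 1 gives equality. So $\pi$, as a map from that neighborhood to the manifold $\mathcal M'$, is a submersion at $B$. Its image contains a neighborhood of $\theta_0$ in $\mathcal M'$. Thus $\mathcal M=\mathcal M'$ near $\theta_0$. The last claim holds because a polynomial that is not identically zero vanishes only on a null set.

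*Part (iii).* First take $d=3$ and the subspace of Example 3. By construction, its null minors are of two kinds only:

- three slopes;
- two vertices of one quadrangle, together with the slope of the line joining them.

The first three equations in (4.2) are equivalent to
$$t_3=2+2t_1-t_2,\qquad t_4=t_2-2t_1,\qquad t_5=2t_1-t_2.$$
The fourth then becomes
$$(t_1+1)(t_2-2)=0.\tag{A.12}$$
Vary $t_1$ with $t_2=2$, or vary $t_2$ with $t_1=-1$, and rebuild the quadrangles with the same translations. By (4.1), all null minors remain zero. This gives two smooth curves in $\mathcal M$ through $\theta_0$.

Now let $\theta\in\mathcal M$ be any point near $\theta_0$. By Lemma 2, its eight slope rows span a plane and are pairwise nonproportional, and the other rows lie outside that plane. A change of basis and a rescaling of rows bring the slope rows to the form
$$(0,1,0),\quad(1,0,0),\quad(1,1,0),\quad(1,t_j(\theta),0),\ j=1,\ldots,5,$$
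and the other rows to the form $(x,y,1)$.

Write brackets for the determinant of the rows of $B(\theta)$ with the given labels, and fix a point row $o$. Then
$$t_j(\theta)=\frac{[o,0,t_j]\,[o,1,\infty]}{[o,t_j,\infty]\,[o,0,1]},$$
because this ratio is unchanged by both operations. The formula defines a smooth function on a full neighborhood of $\theta_0$. The null minors and (4.1) force the $t_j(\theta)$ to satisfy (4.2), and hence (A.12). So every $\tau\in\mathcal K$ satisfies
$$\{\nabla t_1(\theta_0)^T\tau\}\{\nabla t_2(\theta_0)^T\tau\}=0.$$
The two curves have tangents $\tau_1,\tau_2\in\mathcal K$ with $\nabla t_i(\theta_0)^T\tau_j=1$ if $i=j$, and $0$ otherwise. Therefore $\tau_1+\tau_2\notin\mathcal K$, and $\mathcal K$ is not linear.

For general $d\ge3$ and $p\ge d+21$, form the block diagonal matrix with this $24\times3$ block and $I_{d-3}$, and append zero rows. The two curves extend in the same way. By Lemma 2, on $\mathcal M$ near $\theta_0$ the first 24 rows still have rank three and the same dependent subsets. The argument then applies with the $d-3$ new nonzero rows added to every bracket. ∎

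## References

Chen, X., Zou, C. and Cook, R. D. (2010). Coordinate-independent sparse sufficient dimension reduction and variable selection. *Ann. Statist.* **38**, 3696-3723.

Chernoff, H. (1954). On the distribution of the likelihood ratio. *Ann. Math. Statist.* **25**, 573-578.

Corey, D. and Luber, D. (2023). Singular matroid realization spaces. arXiv preprint.

Cui, C., Chen, Y., Ouyang, J. and Xu, G. (2026). Beyond vintage rotation: Bias-free sparse representation learning with oracle inference. arXiv:2602.22590.

Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. *J. Multivariate Anal.* **50**, 30-40.

Drton, M. (2009). Likelihood ratio tests and singularities. *Ann. Statist.* **37**, 979-1012.

Gelfand, I. M., Goresky, R. M., MacPherson, R. D. and Serganova, V. V. (1987). Combinatorial geometries, convex polyhedra, and Schubert cells. *Adv. Math.* **63**, 301-316.

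Geyer, C. J. (1994). On the asymptotics of constrained M-estimation. *Ann. Statist.* **22**, 1993-2010.

Huang, J., Ma, S., Xie, H. and Zhang, C. (2009). A group bridge approach for variable selection. *Biometrika* **96**, 339-355.

Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. *Ann. Statist.* **28**, 1356-1378.

Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* **142**, 201-211.

Li, L. (2007). Sparse sufficient dimension reduction. *Biometrika* **94**, 603-613.

Lin, H., Zhao, S., Liu, L. and Zhang, W. (2023). Structured ultrahigh dimensional multiple-index models with efficient estimation in computation and theory. *Statist. Sinica* **33**, 2137-2160.

Luo, W., Li, B. and Yin, X. (2014). On efficient dimension reduction with respect to a statistical functional of interest. *Ann. Statist.* **42**, 382-412.

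Ma, Y. and Zhu, L. (2014). On estimation efficiency of the central mean subspace. *J. Roy. Statist. Soc. Ser. B* **76**, 885-901.

Mnëv, N. E. (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Topology and Geometry: Rohlin Seminar*, Lecture Notes in Math. **1346**, 527-543. Springer, Berlin.

Rohe, K. and Zeng, M. (2023). Vintage factor analysis with Varimax performs statistical inference. *J. Roy. Statist. Soc. Ser. B* **85**, 1037-1060.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press, Cambridge.

Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. *Ann. Statist.* **41**, 2905-2947.

Wang, Q. and Yin, X. (2008). A nonlinear multi-dimensional variable selection method for high dimensional data: Sparse MAVE. *Comput. Statist. Data Anal.* **52**, 4512-4520.

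Wang, T., Xu, P. and Zhu, L. (2013). Penalized minimum average variance estimation. *Statist. Sinica* **23**, 543-569.

Wang, T., Xu, P. and Zhu, L. (2015). Variable selection and estimation for semi-parametric multiple-index models. *Bernoulli* **21**, 242-275.

Xia, Y., Tong, H., Li, W. K. and Zhu, L. (2002). An adaptive estimation of dimension reduction space. *J. Roy. Statist. Soc. Ser. B* **64**, 363-410.
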